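# Sharp Limits of Exponential Convergence in Classification with SGD and Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong low-noise condition, the classification error of kernel stochastic gradient descent (SGD) converges exponentially. Yashima, Nitanda and Suzuki showed that a fixed number $M$ of random features retains this rate if an interpolation inequality with some exponent $p<1$ holds on the sum of the exact and the sampled function spaces. We determine what remains true when the inequality is assumed for the kernel alone, as is customary. For $p<1/2$, a fixed number of features always suffices. For $p\ge1/2$, the error can have a positive floor, however the features are selected or used. The worst-case floor is $\exp(-\Theta(M^{3/2}))$ at $p=1/2$ and $\exp(-\Theta(M\log M))$ above it, and averaged SGD attains it. The threshold also appears for Matérn kernels, and for random Fourier features of the Gaussian kernel on data with a power-law spectrum. In addition, we find the optimal rate in their sup-norm bound between the exact and the approximate risk minimizers.

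## 1 Introduction

Random features (Rahimi and Recht, 2007) replace a kernel by an average of $M$ sampled rank-one kernels. This lowers the cost of $T$ steps of SGD from $O(T^2)$ to $O(MT)$. The saving depends on how fast $M$ must grow with $T$ to preserve accuracy.

When the conditional label probabilities stay away from $1/2$, kernel classifiers converge exponentially (Koltchinskii and Beznosova, 2005), even when trained by SGD (Pillaud-Vivien et al., 2018; Nitanda and Suzuki, 2019). For random features, Sun et al. (2018) obtained polynomial rates under this condition. Yashima, Nitanda and Suzuki (2021), henceforth YNS, obtained the exponential rate with $M$ independent of $T$. Their key assumption is an inequality
$$\|f\|_\infty\le C_0\,\|f\|_{\mathrm{RKHS}}^{p}\,\|f\|_2^{1-p}.\tag{1}$$
For a fixed reproducing kernel Hilbert space (RKHS), this is a standard condition (Steinwart et al., 2009). YNS require it on a random space that also contains the sampled features, and verify it for Gaussian kernels in fixed dimension. In this study, we ask whether the standard condition is enough, and how far their approximation bound can be improved.

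**Remark.** As in YNS, guarantees hold with high probability over the features and in expectation over the training data. We fix the regularization parameter and the margin, and do not optimize the dependence on them.

**Our Contributions.** First, in Section 3, we find the optimal rate for the sup-norm distance between the exact and the approximate risk minimizers under the assumptions of YNS. For Lipschitz losses, their exponent $\min\{\frac{1-p}4,\frac18\}$ improves to $\min\{\frac{1-p}{2p},\frac1{2+2p}\}$ and no further.

Second, in Section 4, we assume (1) for the kernel only and prove the following matching worst-case bounds.

| Exponent | Error floor | Features for error $e^{-\Theta(T)}$ | Cost of SGD |
|---|---|---|---|
| $p<1/2$ | $0$ | $\Theta(1)$ | $\Theta(T)$ |
| $p=1/2$ | $\exp(-\Theta(M^{3/2}))$ | $\Theta(T^{2/3})$ | $\Theta(T^{5/3})$ |
| $1/2<p<1$ | $\exp(-\Theta(M\log M))$ | $\Theta(T/\log T)$ | $\Theta(T^2/\log T)$ |

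We then exhibit the threshold for Gaussian and Matérn kernels.

## 2 Problem Setting

### 2.1 Binary Classification Problem

Let $(X,Y)\sim\rho$ take values in $\mathcal X\times\{-1,1\}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the marginal $\rho_{\mathcal X}$. The Bayes label is $y_*(x)=\operatorname{sgn}(2\rho(1|x)-1)$, and the excess classification error is
$$\mathcal E(g)=\mathbb E\big[\,|2\rho(1|X)-1|\,\mathbf 1\{\operatorname{sgn}g(X)\ne y_*(X)\}\big].$$
For a loss $l$, we write $\mathcal L(g)=\mathbb E\,l(g(X),Y)$.

### 2.2 Kernel Methods and Random Features

Let $\mathcal X$ and $\Omega$ be standard Borel spaces, and let $\tau$ be a probability measure on $\Omega$. Draw $\omega_1,\dots,\omega_M$ independently from $\tau$, with empirical measure $\tau_M$. For a real feature map $\varphi$, set
$$k(x,x')=\int\varphi(x,\omega)\varphi(x',\omega)\,d\tau,\qquad k_M(x,x')=\int\varphi(x,\omega)\varphi(x',\omega)\,d\tau_M .$$
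The RKHSs of $k$, $k_M$ and $k+k_M$ are $\mathcal H$, $\mathcal H_M$ and $\mathcal H_M^+$. The minimizers of $\mathcal L(g)+\frac\lambda2\|g\|^2$ in $\mathcal H$ and $\mathcal H_M$ are $g_\lambda$ and $g_{M,\lambda}$.

Let $\Phi(x)=M^{-1/2}(\varphi(x,\omega_i))_{i\le M}$. A classifier is *feature-based* if it is a measurable function of $\Phi(x)$, linear or not.

### 2.3 Averaged Stochastic Gradient Descent

We study the algorithm of YNS, started at $\beta_1=0$ and allowing subgradients. Given independent samples $(x_t,y_t)\sim\rho$ and an offset $\gamma\ge1$, it computes
$$\beta_{t+1}=\beta_t-\frac{2}{\lambda(\gamma+t)}\Big(\partial l(\beta_t^\top\Phi(x_t),y_t)\,\Phi(x_t)+\lambda\beta_t\Big).$$
It returns $\overline g_{T+1}=\sum_{t=1}^{T+1}\alpha_t\beta_t^\top\Phi$, where $\alpha_t=\frac{2(\gamma+t-1)}{(2\gamma+T)(T+1)}$.

Throughout, $c,C>0$ may change from line to line. They depend on $\lambda$, $\gamma$ and the parameters in the assumptions, but never on $M$ or $T$.

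## 3 Error Analysis of Random Features

### 3.1 Error Analysis for Population Risk Minimizers

**Assumption 1.** The loss $l(\cdot,y)$ is convex and $G$-Lipschitz, and has smoothness $\nu\in[0,1]$. For $\nu>0$, this means that $|\partial l(\zeta,y)-\partial l(\zeta',y)|\le L|\zeta-\zeta'|^\nu$. For $\nu=0$, nothing more is required.

The hinge loss has $\nu=0$, and the logistic loss has $\nu=1$.

**Assumption 2.** The map $\varphi$ is measurable and $|\varphi|\le R$.

We distinguish two forms of the norm condition, both with $0<p<1$.

**Assumption 3.** Inequality (1) holds on $\mathcal H$.

**Assumption 3⁺.** Inequality (1) holds on $\mathcal H_M^+$ with probability at least $1-\delta>0$.

The second form is that of YNS. The inclusions of $\mathcal H$ and $\mathcal H_M$ in $\mathcal H_M^+$ do not increase norms, so (1) passes from $\mathcal H_M^+$ to both spaces. Put $\theta=\frac{1-\nu}{1+\nu}$ and
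$$\mathcal A_M=M^{-\frac1{2+2p\theta}},\qquad \mathcal B_M=\begin{cases}M^{-1/2}&(p<1/2),\\ M^{-1/2}\log M&(p=1/2),\\ M^{-\frac{1-p}{2p}}&(p>1/2).\end{cases}$$

**Theorem 1.** *Under Assumptions 1, 2 and 3⁺, for $M\ge2$, with probability at least $1-5\delta$,*
$$\|g_{M,\lambda}-g_\lambda\|_\infty\le C(\mathcal A_M+\mathcal B_M).$$

### 3.2 Optimality of the Rate

**Theorem 2.** *Fix $p\in(0,1)$, $\nu\in[0,1]$ and $\lambda=1/4$. There is a classification-calibrated loss satisfying Assumption 1 for which the following holds. For each large $M$, some problem with continuous features satisfies*
$$\|g_{M,\lambda}-g_\lambda\|_\infty\ge c(\mathcal A_M+\mathcal B_M)$$
*with probability at least $1/2$. This problem satisfies Assumptions 2 and 3⁺ for every draw of the features, with $R$ and $C_0$ depending only on $p$. The loss is the hinge loss if $\nu=0$ and the logistic loss if $\nu=1$.*

Both theorems are proved in Appendix C.

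**Comparison to Previous Results.** YNS proved the exponent $\min\{\frac{1-p}4,\frac18\}$, extending the stability bounds of Cortes et al. (2010) and Sutherland and Schneider (2015). The optimal exponent is more than twice as large for every $p$. For Gaussian kernels in fixed dimension, under the conditions of Theorem 2 of YNS, $p$ is arbitrarily small. There the rate improves from $M^{-1/8}$ to $M^{-1/2+\epsilon}$ for every $\epsilon>0$.

For the squared loss, Rudi and Rosasco (2017) obtained $M^{-1/2}$ in $L^2$. Theorem 2 identifies two obstructions to that rate here. The term $\mathcal B_M$ comes from the supremum over inputs. The term $\mathcal A_M$ comes from a one-sided error at a single input, caused by a kink in the loss. For $\nu=0$, the two cross at $p=(\sqrt5-1)/2$.

## 4 Main Result

We now drop Assumption 3⁺. The low-noise condition enters through the following consequence.

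**Assumption 4.** For some $m>0$, we have $y_*(X)g_\lambda(X)\ge m$ almost surely.

Call a problem *well specified* if the loss is logistic and $\rho(1|x)=1/(1+e^{-g_*(x)})$ for some $g_*\in\mathcal H$ with $|g_*|\ge2m$. Such a problem satisfies the strong low-noise condition, and kernel SGD converges exponentially on it (Nitanda and Suzuki, 2019).

Under Assumptions 2 and 3, a well-specified problem satisfies Assumption 4 for all small $\lambda$, by the argument of Lemma 3 of YNS. Indeed, $\|g_\lambda\|_{\mathcal H}\le\|g_*\|_{\mathcal H}$ and $\mathcal L(g_\lambda)-\mathcal L(g_*)\le\frac\lambda2\|g_*\|_{\mathcal H}^2$. Local strong convexity gives $g_\lambda\to g_*$ in $L^2$, and (1) makes the convergence uniform.

With the convention $e^{-\infty}=0$, define
$$F_p(M)=\begin{cases}\infty&(p<1/2),\\ M^{3/2}&(p=1/2),\\ M\log M&(p>1/2).\end{cases}$$

**Theorem 3.** *Suppose Assumptions 1, 2, 3 and 4 hold and $M\ge C$. With probability at least $1-3e^{-cM}$ over the features, for all $T\ge1$,*
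$$\mathbb E\,\mathcal E(\overline g_{T+1})\le Ce^{-cT}+e^{-cF_p(M)}.$$

**Theorem 4.** *For each $p\in[1/2,1)$, there is a single well-specified problem with continuous features, satisfying Assumptions 2 and 3, with the following property. For every $M\ge2$ and every choice of $\omega_1,\dots,\omega_M\in\Omega$, every feature-based classifier $g$ has*
$$\mathcal E(g)\ge e^{-CF_p(M)}.$$

The proofs are in Appendix D. Theorem 4 covers leverage-score sampling and data-dependent selection of features. By Theorem 1, its example cannot satisfy Assumption 3⁺ with $\delta<1/5$, uniformly in $M$, for any exponent.

**Computational Viewpoint.** Keeping the error at $e^{-\Theta(T)}$ requires $F_p(M)\gtrsim T$, and this also suffices. This gives the table in the introduction, where each feature evaluation has unit cost. Above the threshold, the worst-case gain over kernel SGD is only a factor $\log T$.

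### 4.1 Further Analysis for Gaussian and Matérn Kernels

The threshold also governs ordinary random Fourier features. Fix $\kappa>1$ and put $a_i=i^{-\kappa/2}$. Let $X=(X_0,X_1,\dots)\in\ell^2$ have independent coordinates, with $X_0$ uniform on $\{-1,1\}$ and $X_i$ uniform on $[-a_i,a_i]$. Take
$$k(x,x')=e^{-\|x-x'\|^2/2},\qquad \varphi(x,(\omega,b))=\sqrt2\cos(\langle\omega,x\rangle+b).$$
Here $\omega$ has independent standard normal coordinates, and $b$ is uniform on $[0,2\pi]$. The series $\langle\omega,x\rangle$ converges almost surely, and we set it to zero where it diverges.

Generate the labels by the logistic model with $g_*=k(\cdot,\mathbf e_0)-k(\cdot,-\mathbf e_0)$, where $\mathbf e_0$ is the first basis vector. Since $g_*(x)=(1-e^{-2})\,x_0\exp(-\frac12\sum_{i\ge1}x_i^2)$, the problem is well specified, with Bayes label $x_0$. Define
$$\Gamma_\kappa(M)=\begin{cases}\infty&(\kappa>2),\\ e^{\sqrt M}&(\kappa=2),\\ M^{1/(2-\kappa)}&(\kappa<2).\end{cases}$$

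**Theorem 5.** *This problem satisfies Assumption 3 for every $p\in(1/\kappa,1)$. For each small enough $\lambda$ and all $M\ge C$, with probability at least $1-5e^{-cM}$, the following hold:*

1. *$\mathbb E\,\mathcal E(\overline g_{T+1})\le Ce^{-cT}+e^{-\Gamma_\kappa(cM)}$ for all $T\ge1$.*
2. *Every feature-based classifier $g$ has $\mathcal E(g)\ge e^{-\Gamma_\kappa(CM)}$.*

The number of Fourier features needed for error $e^{-\Theta(T)}$ is therefore $\Theta(1)$ for $\kappa>2$, $\Theta(\log^2T)$ for $\kappa=2$, and $\Theta(T^{2-\kappa})$ for $\kappa<2$.

In fixed dimension, the threshold decides whether every representation of a Matérn kernel works. Let $k$ have spectral density proportional to $(1+|z|^2)^{-s}$ on $\mathbb R^d$, with $s>d/2$. Let $X$ be uniform on two disjoint closed balls, with logistic labels given by $g_*=1$ on one ball and $g_*=-1$ on the other.

**Theorem 6.** *If $s>d$, the conclusion of Theorem 3 holds with zero floor for every bounded feature representation of $k$ and all small $\lambda$. If $s\le d$, there is a bounded representation for which, almost surely and for every $M$, the infimum of $\mathcal E$ over feature-based classifiers is positive.*

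The second case includes the Laplace kernel in every dimension. Its representation is specially constructed and discontinuous. Theorems 5 and 6 are proved in Appendix E.

**Comparison to Previous Results.** Margin arguments for random projections give an error $e^{-cM}$ (Balcan et al., 2006). Yamasaki and Sonoda (2021) prove exponential convergence for optimized Gaussian features in fixed dimension. Their error is also averaged over the features, and they use $M=O(\log(1/\epsilon))$ for error $\epsilon$. Bandeira et al. (2017) and Dirksen et al. (2022) use Gaussian widths to guarantee exact separation after a random map. Widths also drive Theorem 5, which quantifies the error when separation fails. The loss of regularity from a kernel to its features parallels that for sample paths of second-order processes (Steinwart, 2019).

## 5 Conclusion

The standard interpolation inequality guarantees exponential convergence with a fixed number of random features exactly when its exponent is below $1/2$. At and above this value, we determined the worst-case error floor up to the constant in its exponent. We also found the optimal dependence on $M$ in the approximation theorem of YNS. The optimal joint dependence on $M$, $\lambda$ and the margin is not addressed here.

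# Appendix

## A Notation and Useful Propositions

Write $\varphi_x=\varphi(x,\cdot)$, $\tau f=\int f\,d\tau$ and $r=\frac{1-p}{2p}$. Thus $p=1/2$ corresponds to $r=1/2$. Splitting the sum where its two terms cross gives
$$\sum_{j\ge0}\min\{2^{-jr}A,\,2^{j/2}B\}\le CA^pB^{1-p}\qquad(A,B\ge0).\tag{2}$$

The next proposition collects McDiarmid's inequality, symmetrization (van der Vaart and Wellner, 1996, Section 2.3) and contraction (Ledoux and Talagrand, 1991, Theorem 4.12). The $\varepsilon_i$ are independent uniform signs.

**Proposition 1.** *Let $\mathcal F$ be a class of functions bounded by $B$, with a countable pointwise dense subclass. Put $Z=\sup_{\mathcal F}|(\tau_M-\tau)f|$ and $Z'=\sup_{\mathcal F}|M^{-1}\sum_i\varepsilon_if(\omega_i)|$.*

1. *$\mathbb EZ\le2\,\mathbb EZ'$ and $\mathbb P(Z>\mathbb EZ+t)\le e^{-Mt^2/(2B^2)}$.*
2. *If $t\ge3B/\sqrt M$, then $\mathbb P(Z>t)\le4\,\mathbb P(Z'>t/4)$.*
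3. *If $V\subset\mathbb R^M$ is bounded and the $\chi_i$ are $\ell$-Lipschitz with $\chi_i(0)=0$, then $\mathbb E\sup_{V}|\sum_i\varepsilon_i\chi_i(v_i)|\le2\ell\,\mathbb E\sup_{V}|\sum_i\varepsilon_iv_i|$.*

For smooth losses, the following estimate is due to Nitanda and Suzuki (2019). To cover nonsmooth losses, we use the telescoping argument of Lacoste-Julien et al. (2012).

**Proposition 2.** *Under Assumptions 1 and 2, for fixed $\epsilon>0$ and any features, $\mathbb P(\|\overline g_{T+1}-g_{M,\lambda}\|_\infty\ge\epsilon)\le Ce^{-cT}$.*

*Proof.* Let $\beta_*$ be the optimal coefficient vector, and put $d_t=\|\beta_t-\beta_*\|^2$. Optimality and induction give $\|\beta_*\|,\|\beta_t\|\le GR/\lambda$. The stochastic subgradient $\hat v_t$ therefore has norm at most $2GR$.

By strong convexity, its conditional mean $v_t$ satisfies $\langle v_t,\beta_t-\beta_*\rangle\ge\lambda d_t$. The variables $Z_t=\langle v_t-\hat v_t,\beta_t-\beta_*\rangle$ are bounded martingale differences. Expanding $d_{t+1}$ gives
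$$2d_t\le(\gamma+t-2)d_t-(\gamma+t)d_{t+1}+\frac{4Z_t}\lambda+\frac C{\gamma+t}.$$
Multiply by $\gamma+t-1$ and sum over $t\le T+1$, running one extra step for the analysis. This yields $\sum_t\alpha_td_t\le C/T+\frac2\lambda\sum_t\alpha_tZ_t$. Since $\alpha_t\le2/(T+1)$ and $\|\overline g_{T+1}-g_{M,\lambda}\|_\infty^2\le R^2\sum_t\alpha_td_t$, Azuma's inequality finishes the proof. ∎

## B Basic Properties of the Approximation

The first lemma turns (1) into an approximation property of the functions $\varphi_x$. Closely related implications appear in Fischer and Steinwart (2020) and Chen et al. (2023).

**Lemma 1.** *Let $\pi$ be $\tau$ or $\tau_M$. Suppose Assumption 2 holds and the corresponding RKHS satisfies (1). Then its integral operator has eigenvalues $\mu_n\le An^{-1/p}$, where $A$ depends only on $p,C_0,R$. Moreover, there are orthogonal subspaces $V_j\subset L^2(\pi)$, $j\ge0$, with $\dim V_j\le2^j$ and projections $Q_j$, such that for almost every $x$ and all $j$,*
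$$\|Q_j\varphi_x\|\le A2^{-jr},\qquad\Big\|\varphi_x-\sum_{i\le j}Q_i\varphi_x\Big\|\le A2^{-jr}.$$

*Proof.* Define $S:L^2(\pi)\to L^2(\rho_{\mathcal X})$ by $Sb(x)=\langle b,\varphi_x\rangle$. Let $P_n$ project onto its first $n$ right singular vectors, omitting those with singular value zero. If $b$ is a unit vector with $P_nb=0$, then $Sb$ has RKHS norm at most $1$, and $\|Sb\|_2^2\le\mu_n$. Applying (1) to a countable dense set of such $b$ gives
$$\|(I-P_n)\varphi_x\|^2\le C_0^2\mu_n^{1-p}\quad\text{for almost every }x.$$
Integrating over $x$ gives $n\mu_{2n}\le\sum_{i>n}\mu_i\le C_0^2\mu_n^{1-p}$. Hence $y_j=2^{j/p}\mu_{2^j}$ satisfies $y_{j+1}\le2^{1/p}C_0^2y_j^{1-p}$. Since $y_0\le R^2$, this sequence is bounded. Take $Q_0=P_1$ and $Q_j=P_{2^j}-P_{2^{j-1}}$. ∎

We compare the two minimizers through their dual variables, as Celentano et al. (2021) do for interpolation. Let $K$ and $K_M$ be the integral operators of $k$ and $k_M$ on $L^2(\rho_{\mathcal X})$, and put $l_x(\zeta)=\mathbb E[l(\zeta,Y)\mid X=x]$. The general representer theorem (Steinwart and Christmann, 2008, Theorem 5.8) provides a function $u$ with
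$$\lambda g_\lambda=Ku,\qquad -u(x)\in\partial l_x(g_\lambda(x)).$$
It likewise provides $u_M$ for $g_{M,\lambda}$. Both are bounded by $G$. Fix any such $u$, and define
$$w(\omega)=\int\varphi(x,\omega)u(x)\,d\rho_{\mathcal X},\qquad \xi=(K_M-K)u,\qquad \mathrm{Rem}=\|\lambda(g_{M,\lambda}-g_\lambda)-\xi\|_\infty .$$
Then $|w|\le GR$ and $\xi(x)=(\tau_M-\tau)(w\varphi_x)$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold.*

1. *For fixed $\epsilon>0$ and $M\ge C$, $\mathbb P(\mathrm{Rem}>\epsilon)\le e^{-cM}$.*
2. *Under Assumption 3, for each $\delta'>0$, $\mathbb P(\mathrm{Rem}>C_{\delta'}\mathcal A_M)\le\delta'$.*

*Proof.* Put $h=u_M-u$ and $s^2=\langle h,K_Mh\rangle$. Since $\lambda(g_{M,\lambda}-g_\lambda)=K_Mh+\xi$, we have $\mathrm{Rem}\le Rs$.

Monotonicity of subgradients gives $h\,(g_{M,\lambda}-g_\lambda)\le0$ pointwise. If $\nu>0$, then also $|h|\le L|g_{M,\lambda}-g_\lambda|^\nu$. Integrating and using $1+1/\nu\ge2$, we obtain
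$$s^2+\lambda L^{-1/\nu}\|h\|_2^{1+1/\nu}\le|\langle h,\xi\rangle|,\tag{3}$$
where the second term is omitted if $\nu=0$. In particular, $s^2\le2G\|\xi\|_2$. Since $\mathbb E\|\xi\|_2\le GR^2/\sqrt M$, McDiarmid's inequality proves part 1.

For part 2, take $\mu=\Lambda\mathcal A_M^{2\theta}$ with $\Lambda\ge1$. Lemma 1 gives $N:=\operatorname{tr}K(K+\mu)^{-1}\le C\mu^{-p}$. The vector $(K+\mu)^{-1/2}\varphi(\cdot,\omega)$ has squared norm at most $R^2/\mu$ and mean squared norm $N$. By independence,
$$\mathbb E\|(K+\mu)^{-1/2}\xi\|_2^2\le\frac{G^2R^2N}M\le C\mathcal A_M^2,$$
$$\mathbb E\|(K+\mu)^{-1/2}(K_M-K)(K+\mu)^{-1/2}\|_{\mathrm{HS}}^2\le\frac{R^2N}{\mu M}\le\frac C\Lambda .$$
Choose $\Lambda$ large in terms of $\delta'$. With probability at least $1-\delta'$, the first norm is at most $C\mathcal A_M$ and the second is at most $1/2$. Then $K+\mu\preceq2(K_M+\mu)$, so
$$|\langle h,\xi\rangle|\le C\mathcal A_Ms+C\mathcal A_M^{1+\theta}\|h\|_2 .$$
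If $\nu=0$, use $\theta=1$ and $\|h\|_2\le2G$. If $\nu>0$, use Young's inequality and $(1+\theta)(1+\nu)=2$ to absorb $\|h\|_2$ into the left side of (3). In both cases $s^2\le C\mathcal A_Ms+C\mathcal A_M^2$, so $s\le C\mathcal A_M$. ∎

## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 1

By Lemma 2 with $\delta'=\delta/2$, it remains to bound $\|\xi\|_\infty$. Apply Proposition 1 to the functions $w\int h(x)\varphi_x\,d\rho_{\mathcal X}$, with $h$ in a countable dense subset of the unit ball of $L^1(\rho_{\mathcal X})$. Then
$$Z=\|\xi\|_\infty,\qquad Z'=\Big\|\frac1M\sum_i\varepsilon_iw(\omega_i)\varphi(\cdot,\omega_i)\Big\|_\infty .$$
Condition on features for which (1) holds on $\mathcal H_M$, and apply Lemma 1 with $\pi=\tau_M$. Its construction gives $V_j=0$ for $j>\lceil\log_2M\rceil$. Expanding in an orthonormal basis of $V_j$ shows that
$$\mathbb E_\varepsilon\sup_{v\in V_j,\ \|v\|\le1}\Big|\frac1M\sum_i\varepsilon_iw(\omega_i)v(\omega_i)\Big|\le GR\sqrt{2^j/M}.$$
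Therefore
$$\mathbb E_\varepsilon Z'\le CM^{-1/2}\sum_{j\le\lceil\log_2M\rceil}2^{j(1/2-r)}\le C\mathcal B_M .$$
Markov's inequality and part 2 of Proposition 1 give $\mathbb P(Z>C\mathcal B_M)\le4(\delta+\delta/8)$. The total failure probability is at most $5\delta$. ∎

### C.2 Proof of Theorem 2

Let $\Psi_0(t)=t_+$, and let $\Psi_\nu(t)=\int_0^{t}\min\{v_+,1\}^\nu dv$ for $\nu>0$. We use $l(\zeta,y)=\phi(y\zeta)$, where $\phi$ is the hinge loss for $\nu=0$, the logistic loss for $\nu=1$, and
$$\phi(t)=\Psi_\nu(-t)+\Psi_1(3-t)\qquad(0<\nu<1).$$
Each satisfies Assumption 1 and has $\phi'(0)<0$, so it is calibrated. All labels in this proof are $+1$.

The kernel $k+k_M$ is generated by the measure $\tau+\tau_M$, which has mass $2$. Writing $\|f\|_+$ for the norm of $\mathcal H_M^+$, we thus have
$$\|f\|_2\le\sqrt2R\|f\|_+,\qquad|f(x)-f(x')|\le\sqrt2\,\|f\|_+\sup_\omega|\varphi_x-\varphi_{x'}|.\tag{4}$$
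Either $\mathcal B_M/\mathcal A_M\to\infty$ or $\mathcal B_M=O(\mathcal A_M)$, so three cases suffice.

**Case 1: $\mathcal B_M/\mathcal A_M\to\infty$.** Let $x=(x_j)_{j\ge0}$ be uniform on $\prod_j\{-1,1\}^{2^j}$. Let $\omega=(\omega^{(j)})_{j\ge0}$ have independent components, with $\omega^{(j)}$ a uniform signed basis vector of $\mathbb R^{2^j}$. Set
$$\varphi(x,\omega)=1+\sum_j2^{-jr}\langle x_j,\omega^{(j)}\rangle .$$
Every $f\in\mathcal H_M^+$ has the form $f_0+\sum_j\langle x_j,v_j\rangle$, with $\|f\|_\infty=|f_0|+\sum_j\|v_j\|_{\ell^1}$. Orthogonality gives $|f_0|\le\|f\|_2$ and $\|v_j\|_{\ell^1}\le2^{j/2}\|f\|_2$. Replacing $x_j$ by $-x_j$ in (4) gives $\|v_j\|_{\ell^1}\le\sqrt2\,2^{-jr}\|f\|_+$. Assumption 3⁺ now follows from (2) and (4).

By symmetry and uniqueness, $g_\lambda$ is constant. It is nonzero because $\phi'(0)<0$. Since $K1=1$, we may replace $u$ by its mean, the nonzero constant $\lambda g_\lambda$. Then
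$$\|\xi\|_\infty=|u|\sum_j2^{-jr}\Big\|\frac1M\sum_i\omega_i^{(j)}\Big\|_{\ell^1}.$$
Suppose $n=M2^{-j}\ge1$. Each coordinate $S$ of $\sum_i\omega_i^{(j)}$ has $\mathbb ES^2=n$ and $\mathbb ES^4\le n+3n^2\le4n^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt n/2$. Summing over coordinates and levels yields $\mathbb E\|\xi\|_\infty\ge c\mathcal B_M$.

By McDiarmid's inequality, the fluctuations of $\|\xi\|_\infty$ are $O_{\mathbb P}(M^{-1/2})$. By Lemma 2, $\mathrm{Rem}=O_{\mathbb P}(\mathcal A_M)$. Both are negligible compared with $\mathcal B_M$.

**Case 2: $\mathcal B_M=O(\mathcal A_M)$ and $\nu=1$.** Take a single input, with $\varphi$ uniform on $\{0,1\}$. Assumption 3⁺ follows from (4). The two minimizers solve $\lambda g(1+e^g)=k$ and $\lambda g(1+e^g)=k_M$, so they differ by at least $c|k_M-k|$. The central limit theorem gives the lower bound $cM^{-1/2}=c\mathcal A_M$.

**Case 3: $\mathcal B_M=O(\mathcal A_M)$ and $\nu<1$.** We place many inputs exactly at a kink of the loss. Sampling noise pushes a constant fraction of them across it, and a further input detects their combined effect.

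*Construction.* For an integer $D\ge1$, put
$$a=\tfrac12D^{-r},\qquad b=a/\sqrt D,\qquad\sigma=a/\sqrt M .$$
Take the least $D$ with $b^2\le10^{-3}\sigma^{1-\nu}$. Substitution gives
$$D\asymp M^{\frac{p\theta}{1+p\theta}},\qquad b\sigma^\nu\asymp b^{1/\theta}\asymp\mathcal A_M .$$
In particular, $D\to\infty$ and $D=o(M)$.

Let $\omega=(s_0,\dots,s_D)$ consist of independent uniform signs, and put $z_j=as_j+bs_0$, so that $|z_j|\le1$. The inputs are as follows.

| Input | Mass | Feature if $\nu=0$ | Feature if $\nu>0$ |
|---|---|---|---|
| $x_0$ | $1/2$ | $1$ | $\frac12-\frac1{4D}\sum_jz_j$ |
| $x_j$, $1\le j\le D$ | $1/(8D)$ | $1+z_j$ | $z_j$ |
| $x_*$ | $3/8$ | $4+s_0$ | $4+s_0$ |

Compare $f(x_j)$ with its average over $1\le j\le D$. By (4) and the masses above,
$$\|f\|_\infty\le C\|f\|_2+C\min\{a\|f\|_+,\sqrt D\|f\|_2\}.$$
Since $a^pD^{(1-p)/2}\le1$, Assumption 3⁺ holds.

*A likely event.* Inner products are now taken in $L^2(\tau_M)$. Write $\|q\|_D^2=D^{-1}\sum_jq_j^2$ and $n_j=\langle1,z_j\rangle$. With probability tending to one, the following hold.

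- The Gram matrix of $s_1,\dots,s_D$ has norm at most $4$. Indeed, an $M\times D$ random sign matrix has norm $(1+o_{\mathbb P}(1))\sqrt M$ when $D=o(M)$ (Vershynin, 2018, Theorem 4.6.1).
- We have $\|n\|_D\le2\sigma$, and $n_j\le-\sigma/2$ for at least $D/8$ indices. Indeed, $b\langle1,s_0\rangle=o_{\mathbb P}(\sigma)$. The variables $\sqrt M\langle1,s_j\rangle$ are independent, with variance one and bounded fourth moments. Each is at most $-1$ with probability tending to $\mathbb P(N(0,1)\le-1)>1/8$.

On this event, the map $Zq=D^{-1}\sum_jq_jz_j$ has norm at most $2a/\sqrt D+b=3b$ with respect to $\|\cdot\|_D$.

*The minimizers.* Let $P$ be the projection onto $1^\perp$ if $\nu=0$, and the identity otherwise. Let $v$ minimize
$$\tfrac12\|v\|^2+\frac1{2D}\sum_j\Psi_\nu(-\langle1+v,z_j\rangle)$$
over the range of $P$. With $e_j=\langle v,z_j\rangle$, optimality gives
$$v=\tfrac12PZq,\qquad q_j\in\partial\Psi_\nu(-n_j-e_j)\subset[0,1].$$
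In particular, $\|v\|\le2b\to0$.

We claim that $g(x)=\langle1+v,\varphi_x\rangle$ equals $g_{M,\lambda}$. It suffices to write $1+v=\lambda^{-1}\sum_x\rho_{\mathcal X}(x)u_M(x)\varphi_x$ with $-u_M(x)\in\partial\phi(g(x))$. Since $g(x_*)=4+o_{\mathbb P}(1)$, we take $u_M(x_*)=0$.

- If $\nu=0$, then $g(x_0)=1$ and $g(x_j)=1+n_j+e_j$. Take $u_M(x_j)=q_j$. The identity then holds with $u_M(x_0)=\frac12-\frac1{4D}\sum_jq_j(1+n_j)$, which lies in $[0,1]$.
- If $\nu>0$, then $g(x_0)\in[0,2]$ and $g(x_j)=n_j+e_j\le2$ for large $M$. The identity holds with $u_M(x_0)=1$ and $u_M(x_j)=1+q_j$.

The same calculation in $L^2(\tau)$, with $v=0$ and $q=0$, gives $g_\lambda(x_*)=4$.

*The error at $x_*$.* Since $e=Z^*v$, we have $\|e\|_D\le5b^2\|q\|_D$. Also $\|q\|_D\le(2\sigma+\|e\|_D)^\nu$, by Jensen's inequality if $\nu>0$ and trivially if $\nu=0$. Thus $y=\|e\|_D/\sigma$ satisfies $y\le0.005(2+y)$, and so $y<1/16$.

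It follows that at most $D/16$ indices have $|e_j|>\sigma/4$. Hence at least $D/16$ indices have $n_j+e_j\le-\sigma/4$, and
$$\bar q:=D^{-1}\sum_jq_j\ge(\sigma/4)^\nu/16 .$$
Finally, $\langle1,s_0\rangle$, $\|n\|_D$ and $D^{-1}\sum_j|\langle s_j,s_0\rangle|$ are all $O_{\mathbb P}(M^{-1/2})$. Substituting $v=\frac12PZq$ gives
$$g_{M,\lambda}(x_*)-g_\lambda(x_*)=\tfrac12b\bar q+O_{\mathbb P}(M^{-1/2}).$$
The first term is at least $c\mathcal A_M$. The second is negligible because $p\theta>0$. ∎

## D Proofs of Theorems 3 and 4

The upper bounds split each $\varphi_x$ into two parts. One is controlled uniformly in $x$. The other matters only if a constant fraction of the sampled features are atypical at $x$.

**Lemma 3.** *Suppose Assumptions 1, 2 and 4 hold and $M\ge C$. Put $\epsilon=\lambda m/(16GR)$. Let $\varphi_x=f_x+e_x$ be a jointly measurable decomposition, and let $\mathcal F$ be a class bounded by $R$ as in Proposition 1. Assume that:*

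- *(a) $\mathbb E\sup_{\mathcal F}|M^{-1}\sum_i\varepsilon_iw(\omega_i)f(\omega_i)|\le\lambda m/16$.*
- *(b) For almost every $x$, we have $f_x\in\mathcal F$, $\tau|e_x|\le\epsilon$ and $\mathbb P(\tau_M|e_x|>3\epsilon)\le e^{-2H}$.*

*Then, with probability at least $1-2e^{-cM}-e^{-H}$,*
$$\mathbb E\,\mathcal E(\overline g_{T+1})\le Ce^{-cT}+e^{-H}\quad\text{for all }T\ge1.$$
*The constants do not depend on the decomposition. If such decompositions exist for arbitrarily large $H$, the conclusion holds with $H=\infty$.*

*Proof.* By Proposition 1 and Lemma 2, both $\sup_{\mathcal F}|(\tau_M-\tau)(wf)|$ and $\mathrm{Rem}$ are at most $\lambda m/4$ with probability at least $1-2e^{-cM}$. By Fubini's theorem and Markov's inequality, the set $B=\{x:\tau_M|e_x|>3\epsilon\}$ has mass at most $e^{-H}$ with probability at least $1-e^{-H}$.

For almost every $x\notin B$, we then have $|\xi(x)|\le\lambda m/4+4GR\epsilon=\lambda m/2$. Hence $y_*(x)g_{M,\lambda}(x)\ge m/4$. By Proposition 2, SGD classifies all these inputs correctly except with probability $Ce^{-cT}$.

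The events in the conclusion decrease as $H$ grows, which proves the last statement. ∎

### D.1 Proof of Theorem 3

Apply Lemma 1 with $\pi=\tau$, and let $[\cdot]$ denote clipping to $[-R,R]$. For an integer $J$, take
$$f_x=\Big[\sum_{j\le J}Q_j\varphi_x\Big],\qquad\mathcal F=\Big\{\Big[\sum_{j\le J}v_j\Big]:v_j\in V_j,\ \|v_j\|\le A2^{-jr}\Big\}.$$
Use contraction with $\chi_i(t)=w(\omega_i)[t]$, and expand in orthonormal bases of the $V_j$. The left side of (a) is then at most
$$2GRA\,M^{-1/2}\sum_{j\le J}2^{j(1/2-r)}.$$
For $M\ge C$, condition (a) therefore holds:

- for every $J$ if $p<1/2$;
- for $J=\lfloor c\sqrt M\rfloor$ if $p=1/2$;
- for $J=\lfloor\log_2M\rfloor$ if $p>1/2$.

Since $|\varphi_x|\le R$, clipping does not increase the approximation error. Thus $|e_x|\le2R$ and $\|e_x\|_{L^2(\tau)}\le A2^{-Jr}$. If $\tau_M|e_x|>3\epsilon$, then at least $\epsilon M/R$ indices have $|e_x(\omega_i)|>\epsilon$. For $J\ge C$, Chebyshev's inequality and a union bound over index sets give
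$$\mathbb P(\tau_M|e_x|>3\epsilon)\le2^M\big(A^2\epsilon^{-2}2^{-2Jr}\big)^{\epsilon M/R}\le e^{-2cMJ}.$$
So (b) holds with $H=cMJ$. Lemma 3 and the three choices of $J$ prove the theorem. ∎

### D.2 Proof of Theorem 4

We use two kinds of inputs. *Probe* inputs ensure (1). *Hidden* inputs have features that vanish at any prescribed finite subset of $\Omega$.

Let $\tau$ be uniform on $\Omega=\{-1,1\}^{\mathbb N}$. A Walsh function of level $j\ge1$ is a product of distinct coordinates whose largest index is $j$. There are $2^{j-1}$ of them. Let $\Delta_j$ project onto their span, and let $\Delta_0$ project onto the constants.

*Probe inputs.* Let $\mathcal U$ be the set of sequences $z=(W_j)_{j\ge1}$, where $W_j$ is plus or minus a Walsh function of level $j$. Give $\mathcal U$ the uniform product measure with total mass $1/2$, and put
$$\psi_z=1+\sum_{j\ge1}2^{-jr}W_j .$$

*Hidden inputs.* For $n\ge1$, set
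$$(L_n,N_n)=\begin{cases}(\lceil\log_2n\rceil,\ \lceil\sqrt n\rceil)&(r=1/2),\\ \big(\lceil\frac{\log_2n}{1-2r}\rceil,\ 1\big)&(r<1/2).\end{cases}$$
Let $\mathcal Z_n$ be the set of $n$-tuples of sign strings of length $L_n+N_n$, with the uniform measure of total mass $2^{-n-1}$. For $z\in\mathcal Z_n$, let $E_l(z)$ be the set of $\omega$ that agree in their first $l$ coordinates with some string of $z$. Put
$$\psi_z=1-\frac1{N_n}\sum_{l=L_n+1}^{L_n+N_n}\mathbf 1_{E_l(z)} .$$
For $r=1/2$, this is a dyadic form of the classical logarithmic cutoff in critical Sobolev spaces.

We have $\tau(E_l)\le n2^{-l}$, so $1/2\le\tau\psi_z\le1$. Moreover, $\Delta_j\mathbf 1_{E_l}=0$ for $j>l$. For $j\ge1$, it follows that
$$\|\Delta_j\psi_z\|\le\frac{\sqrt n}{N_n}\sum_{l\ge\max\{j,L_n\}}2^{-l/2}\le\frac{4\sqrt n}{N_n}\,2^{-L_n(1/2-r)}\,2^{-jr}\le4\cdot2^{-jr}.\tag{5}$$
The final bound also holds for $j=0$ and for all probe inputs.

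*The problem.* Let $\mathcal X=\{-1,1\}\times(\mathcal U\sqcup\bigsqcup_n\mathcal Z_n)$, with an independent uniform first coordinate. Set
$$\varphi((s,z),\omega)=s\,\psi_z(\omega).$$
This map is bounded. It is continuous for the product topologies on $\mathcal U$ and $\Omega$ and the discrete topology on the hidden inputs.

Generate logistic labels from $g_*=\int\varphi(\cdot,\omega)\,d\tau\in\mathcal H$. Since $s\,g_*(s,z)\ge1/2$, the problem is well specified, with Bayes label $s$.

*Assumption 3.* Let $f(x)=\langle b,\varphi_x\rangle$ with $\|b\|_{L^2(\tau)}=\|f\|_{\mathcal H}$. Integrating over the probe inputs only and using $2r+1=1/p$ gives
$$\|f\|_2^2\ge\tfrac12\sum_{j\ge0}2^{-j/p}\|\Delta_jb\|^2 .$$
Together with (5) and (2), this yields
$$|f(x)|\le4\sum_j2^{-jr}\|\Delta_jb\|\le C\sum_j\min\{2^{-jr}\|f\|_{\mathcal H},\,2^{j/2}\|f\|_2\}\le C\|f\|_{\mathcal H}^p\|f\|_2^{1-p}.$$

*The floor.* Given any $\omega_1,\dots,\omega_M$, let $z\in\mathcal Z_M$ list their prefixes. Then $\psi_z(\omega_i)=0$ for all $i$, so $\Phi(1,z)=\Phi(-1,z)=0$. A feature-based classifier $g$ must miss the Bayes label at one of these two inputs. Therefore
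$$\mathcal E(g)\ge\tanh(1/4)\,2^{-M-2-M(L_M+N_M)}\ge e^{-CF_p(M)}.\qquad∎$$

## E Proofs of Theorems 5 and 6

### E.1 Proof of Theorem 5

*Assumption 3.* For $0<a\le1$, consider the kernel $e^{-a^2(t-t')^2/2}$ with the uniform measure on $[-1,1]$. For each $l$, the $l$-th derivatives of functions in its unit ball are bounded uniformly in $a$. By the Gagliardo–Nirenberg inequality, it satisfies (1) with every exponent in $(0,1)$, uniformly in $a$.

Let $(\mu_n,e_n)$ be its eigenpairs, and choose $\eta>0$ with $\kappa(p-2\eta)>1$. Inequality (1) gives $\|e_n\|_\infty^2\le C\mu_n^{-\eta}$. Lemma 1 with exponent $\eta/2$ gives $\sum_n\mu_n^\eta\le C$.

Testing on constants gives $\mu_1\ge e^{-2a^2}$. The trace is one, so $\mu_2\le2a^2$. Mercer's theorem gives $\mu_1e_1^2\le1$. Hence
$$\sup_t\sum_n\mu_n^pe_n(t)^2\le\mu_1^{p-1}+C\mu_2^{p-2\eta}\le1+Ca^{2(p-2\eta)}.$$

The Gaussian kernel $k^{(d)}$ on the coordinates $0,\dots,d$ is a tensor product of these kernels and a two-point kernel. Since $\sum_ia_i^{2(p-2\eta)}<\infty$, its eigenpairs satisfy $\sum_I\mu_I^pe_I^2\le C$ uniformly in $d$. For $f=\sum_If_Ie_I$, the Cauchy–Schwarz and Hölder inequalities give
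$$\|f\|_\infty^2\le C\sum_I\mu_I^{-p}f_I^2\le C\|f\|_{\mathrm{RKHS}}^{2p}\|f\|_2^{2-2p}.$$
Because $k^{(d)}\to k$ uniformly, this passes to finite combinations of sections of $k$. By density, it holds on $\mathcal H$.

*Upper bound.* Put $A_n=\sum_{i=1}^na_i$ and $t_n=\sum_{i>n}a_i^2\le Cn^{1-\kappa}$. Let $x^{(n)}$ keep only the coordinates $0,\dots,n$ of $x$. Take $f_x=\varphi_{x^{(n)}}$, and let $\mathcal F$ be the class of these functions.

Subtract the value of each cosine at $x=0$ and apply contraction. Bounding the resulting linear process coordinate by coordinate shows that the left side of (a) in Lemma 3 is at most $C(1+A_n)/\sqrt M$. For $M\ge C$, condition (a) thus holds for every $n$ if $\kappa>2$, and for $n=\lfloor\Gamma_\kappa(cM)\rfloor$ otherwise.

Almost surely, $|e_x|\le\sqrt2\,|\langle\omega,x-x^{(n)}\rangle|$. The right side is the absolute value of a centered normal variable with variance at most $2t_n$. A union bound over the $2^M$ sign patterns gives
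$$\mathbb P(\tau_M|e_x|>3\epsilon)\le2^M\exp\Big(-\frac{9\epsilon^2M}{4t_n}\Big).$$
For $n\ge C$, condition (b) therefore holds with $H=cMn^{\kappa-1}$. Substituting the choices of $n$ into Lemma 3 proves part 1, with failure probability at most $3e^{-cM}$.

*Lower bound.* Assume $\kappa\le2$. Let $W_i\in\mathbb R^M$ collect the $i$-th coordinates of the sampled frequencies. These vectors are independent and standard normal. The convex set
$$\mathcal K=\Big\{\sum_{i=1}^nh_iW_i:|h_i|\le a_i\Big\}$$
has support function $\sum_ia_i|\langle W_i,v\rangle|$, whose mean is $\sqrt{2/\pi}\,A_n$ for unit $v$.

Consider the largest deviation from this mean over unit $v$. By symmetrization and contraction, its expectation is at most $4\,\mathbb E\|\sum_i\varepsilon_ia_iW_i\|\le4\|a\|_{\ell^2}\sqrt M$. It is also an $\|a\|_{\ell^2}$-Lipschitz function of $(W_i)$. By Gaussian concentration, with probability at least $1-2e^{-M/2}$, this deviation is at most $5\|a\|_{\ell^2}\sqrt M$ and $\|W_0\|\le2\sqrt M$.

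Take $n=\lceil\Gamma_\kappa(CM)\rceil$, with $C$ so large that $\sqrt{2/\pi}\,A_n\ge(5\|a\|_{\ell^2}+4)\sqrt M$. Then $\mathcal K$ contains the centered ball of radius $4\sqrt M$. In particular, $2W_0=\sum_{i=1}^nh_iW_i$ for some $|h_i|\le a_i$.

The translation $x\mapsto x-2\mathbf e_0+h$ therefore leaves $\Phi$ unchanged. It maps the set
$$B=\{x:x_0=1,\ |x_i+h_i|\le a_i\text{ for }1\le i\le n\}$$
into $\{x_0=-1\}$ and preserves the measure on it. Also $\rho_{\mathcal X}(B)\ge2^{-n-1}$. A feature-based classifier misses the Bayes label at each point of $B$ or at its translate. Thus $\mathcal E(g)\ge c2^{-n}$, and enlarging $C$ proves part 2. ∎

### E.2 Proof of Theorem 6

The RKHS is the Sobolev space of order $s$ on the two balls. It contains $g_*$ and satisfies (1) with $p=d/(2s)$, by the Gagliardo–Nirenberg inequality. For $s>d$, Theorem 3 applies.

For $s\le d$, we use a smoothed form of random cutouts (Mandelbrot, 1972). Let $\chi:\mathbb R^d\to[0,1]$ be smooth, even, compactly supported and equal to $1$ near the origin. For a large integer $N$ and $j\ge1$, set
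$$h_j(x)=\frac1{N2^j}\sum_{l=1}^{N2^j}\chi(2^lx),\qquad q=\sum_jh_j*h_j .$$
Each $h_j$ equals $1$ near the origin, and $\sum_j\int h_j<\infty$. The rapid decay of $\hat\chi$ gives $|\hat h_j(z)|\le CN^{-1}2^{-j}(1+|z|)^{-d}$. Since $s\le d$, we obtain $0\le\hat q\le CN^{-2}\hat k$.

Let $\Pi_1,\Pi_2,\dots$ be independent unit-rate Poisson processes on $\mathbb R^d$, and put
$$\psi(x)=\prod_j\prod_{y\in\Pi_j}\big(1-h_j(x-y)\big)\in[0,1].$$
The identity $\mathbb E\prod_{y\in\Pi_j}(1-F(y))=e^{-\int F}$ gives $\mathbb E\,\psi(x)\psi(x')=c_1e^{q(x-x')}$ for a constant $c_1>0$.

Since $2s>d$, we have $\hat k*\hat k\le C\hat k$. Expanding the exponential shows that the Fourier transform of $ke^{-q}$ is at least $(2-e^{C/N^2})\hat k$. This is nonnegative for large $N$. By Bochner's theorem, $c_1^{-1}ke^{-q}$ has bounded real Fourier features $\tilde\varphi$. Sampling them independently of $\psi$ makes $\varphi=\psi\tilde\varphi$ a bounded representation of exactly $k$.

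Almost surely, $\bigcup_j\Pi_j$ is dense, so $\psi$ vanishes on a dense open set. Any $M$ sampled features therefore vanish together on a dense open set, which has positive mass in each ball. A feature-based classifier is constant on that set. Its excess error is thus at least $\tanh(1/2)$ times the smaller of the two masses. ∎
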